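\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,bm}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{thm}{Theorem}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Sharp Eigenspace Bounds for Randomized Kernel\\ Multi-view Discriminant Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kernel multi-view discriminant analysis (KMvDA) learns a common subspace from a generalized eigenvalue problem. Li, Gui and Li proposed to approximate it with random Fourier features and bounded the resulting rotation of the eigenspace. In this paper, we determine the worst-case order of this rotation. Let $N$ be the size of a view, $c$ the number of classes, $\kappa$ the norm of the kernel matrix and $\epsilon\le\kappa^2$ the ridge. At fixed accuracy, the earlier bound asks for order $N\kappa^7\epsilon^{-4}\delta^{-2}\log N$ features when the relevant eigenvalues are of order one and have gap $\delta$. We show that order $cN\kappa^2\epsilon^{-3/2}\delta^{-2}$ suffice, and that $c$ can be replaced by $\kappa/\sqrt\epsilon$ at the cost of a logarithm. Explicit datasets for the Gaussian kernel give lower bounds that match in all five parameters, up to constants in the first case and up to that logarithm in the second. A single direction needs polynomially fewer features than two. Without regularization, we show that the definiteness assumption of the earlier theorem never holds, and we prove a bound that only needs the points in each view to be distinct.
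\end{abstract}

\section{Introduction}

In multi-view learning, one object is recorded in several ways, for example as a photograph and as a sketch, and records of different types must be compared. Multi-view discriminant analysis~\cite{Kan} learns one projection per view so that the classes are separated in a common space. Li, Gui and Li~\cite{LGL} derived its kernel version, KMvDA, and replaced the kernel matrices by estimates built from $m$ random Fourier features (RFF)~\cite{RR}. With one view, KMvDA is kernel Fisher discriminant analysis~\cite{Mika}.

The question studied in~\cite{LGL} is how far the learned eigenspace moves under this replacement. Their main theorem~\cite[Theorem 2]{LGL} bounds $\|\sin\Theta\|$ for the unregularized problem when two Crawford numbers are positive. Its companion~\cite[Theorem 3]{LGL} treats a ridge $\epsilon>0$ and grows like $\epsilon^{-2}$. Guarantees for randomized approximations are also known for kernel CCA~\cite{LP,Wang}, kernel PCA~\cite{SS}, kernel ridge regression~\cite{Avron} and regularized linear discriminant analysis~\cite{CYD}. We know of no later improvement of the bounds in~\cite{LGL}, and of no lower bound for their problem.

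\medskip
\noindent\textbf{Our contributions.}\ \ We keep the estimator and the error measure of~\cite{LGL}.
\begin{itemize}
\item The Crawford numbers in~\cite[Theorem 2]{LGL} are zero for every dataset (Lemma~\ref{crawford}). Theorem~\ref{general} replaces that result by a bound that covers $\epsilon=0$ and $\epsilon>0$, and allows unbalanced classes and views.
\item Theorem~\ref{reg} gives a finer bound for $\epsilon>0$. For a fixed number of classes it grows like $\epsilon^{-3/4}$ and contains no logarithm of the sample size.
\item Theorems~\ref{lower} and~\ref{lower0} give non-asymptotic lower bounds for the Gaussian kernel. Table~\ref{tab} summarizes the regularized case.
\end{itemize}

\begin{table}[h]
\centering
\caption{Order of the number of features for a small error $\vartheta$ at fixed confidence, in units of $(\delta\vartheta)^{-2}$. Here $l$ is the dimension of the subspace, $\lambda_l\asymp1$, $\epsilon\le\kappa^2$, $n$ is the total sample size and $\Lambda=\log(n/\kappa)$. The lower bounds hold in the ranges given in Theorem~\ref{lower}.}
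\label{tab}
\smallskip
\begin{tabular}{llll}
\toprule
Case & \cite[Theorem 3]{LGL} & Upper bound & Lower bound\\
\midrule
$l\ge2$, $c\le\kappa/\sqrt\epsilon$ & $N\kappa^7\epsilon^{-4}\log n$ & $cN\kappa^2\epsilon^{-3/2}$ & $cN\kappa^2\epsilon^{-3/2}$\\
$l\ge2$, $c>\kappa/\sqrt\epsilon$ & $N\kappa^7\epsilon^{-4}\log n$ & $N\kappa^3\epsilon^{-2}(1+\Lambda)$ & $N\kappa^3\epsilon^{-2}$\\
$l=1$, worst $c$ & $N\kappa^7\epsilon^{-4}\log n$ & $N\kappa\epsilon^{-1}(1+\Lambda)$ & $N\kappa\epsilon^{-1}$\\
\bottomrule
\end{tabular}
\end{table}

\noindent\textbf{Roadmap.}\ \ Section 2 fixes notation. Section 3 reduces KMvDA to a small symmetric eigenvalue problem. Section 4 proves the upper bounds and compares them with earlier work. Section 5 proves the lower bounds, and Section 6 lists what remains open.

\section{Preliminaries}

\subsection{Problem setting and notations}

There are $v$ views, $c\ge2$ nonempty classes and $n$ examples in total. Each view has at most $N$ examples. A dataset is \emph{balanced} if every class has the same number of examples in every view. Let $K_j$ be the Gaussian kernel matrix of view $j$, and set
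\[
K=\diag(K_1,\dots,K_v),\qquad \kappa=\|K\|,\qquad \kappa_0=\lambda_{\min}(K),\qquad \Lambda=\log(n/\kappa)\ge0 .
\]
We have $\kappa_0>0$ when the points within each view are distinct.

The symbol $\|\cdot\|$ is the Euclidean or operator norm, and $\mathcal R(\cdot)$ is the column space. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide absolute constants. In Section 5 these constants may depend on $v$.

\subsection{Eigenspace comparison}

For subspaces $\mathcal Z$ and $\hat{\mathcal Z}$ of equal dimension with canonical angles $\Theta$, it is standard~\cite{StewartSun} that
\[
\|\sin\Theta\|=\max_{z\in\mathcal Z,\ \|z\|=1}\operatorname{dist}(z,\hat{\mathcal Z}).
\]
This number is also the norm of the difference of the two orthogonal projectors. In particular it is symmetric and satisfies the triangle inequality. The Crawford number of a real symmetric pair is $\mathcal C(D,S)=\min_{\|x\|=1}|x^*(D+\mathrm iS)x|$.

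\section{Kernel Multi-view Discriminant Analysis}

\subsection{Formulation}

Let $\Pi_{\rm cl}$ be the orthogonal projector onto the span of the $c$ class indicator vectors in $\mathbb R^n$. The matrices called $H^D$ and $H^S$ in~\cite{LGL} are
\[
P=\Pi_{\rm cl}-\tfrac1n\one\one^T,\qquad Q=I-\Pi_{\rm cl}.
\]
They are orthogonal projectors with $PQ=0$, and $H=P+Q$ is the centering matrix. KMvDA takes the $l$ leading eigenvectors of
\begin{equation}\label{gep}
Dz=\lambda(S+\epsilon I)z,\qquad D=KPK,\qquad S=KQK .
\end{equation}

\begin{lemma}\label{crawford}
For every symmetric matrix $K$, $\mathcal C(D,S)=0$.
\end{lemma}
\begin{proof}
If $K$ is singular, a null vector of $K$ is a common null vector of $D$ and $S$. Otherwise $K^{-1}\one$ is one, because $P\one=Q\one=0$.
\end{proof}

Thus the hypothesis of~\cite[Theorem 2]{LGL} is never met. We next describe the eigenspace in a way that remains meaningful at $\epsilon=0$.

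\subsection{A reduced problem}

Reductions of discriminant analysis to a problem of size about $c$ are classical~\cite{HBT,Zhang}. The form below is chosen to be continuous at $\epsilon=0$.

Assume $\epsilon\ge0$ and $\epsilon+\kappa_0^2>0$. Let $Y$ be an orthonormal basis of $\mathcal R(P)$. Let $G$ be the inverse of $Q(K^2+\epsilon I)Q$ on $\mathcal R(Q)$, extended by zero. Define
\begin{equation}\label{defs}
X=Y-GK^2Y,\qquad Z=KX,\qquad M=X^T(K^2+\epsilon Q)X=Y^TK^2Y-Y^TK^2GK^2Y .
\end{equation}
Let $\nu_1\ge\dots\ge\nu_{c-1}$ be the eigenvalues of $M$. They lie in $[0,\kappa^2]$. Put $\nu_c=0$.

\begin{definition}\label{defZ}
Let $1\le l\le c-1$ and $\nu_l>\nu_{l+1}$. The discriminant subspace $\mathcal Z$ is the image under $Z$ of the leading $l$-dimensional eigenspace of $M$. Its gap is
\[
\delta=\frac{\nu_l-\nu_{l+1}}{\sqrt{\nu_l(\nu_l+\epsilon)}} .
\]
\end{definition}

We choose $Y$ so that $M=\diag(\nu_i)$. Fix any $\tau>0$ with $\tau^2\le\epsilon+\kappa_0^2$. Let $J$ consist of the first $l$ columns of $I_{c-1}$, and set
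\begin{gather*}
\Omega=\diag\big(\max\{\nu_i,\nu_l\}^{-1/2}\big),\qquad W=X\Omega,\qquad U=Z\Omega=KW,\\
g=1-\frac{\nu_{l+1}}{\nu_l},\qquad \rho=\tau\sqrt{\frac{\nu_l}{\nu_l+\epsilon}},\qquad \beta=\frac1{\sigma_{\min}(UJ)} .
\end{gather*}
Then $\mathcal Z=\mathcal R(UJ)$, $\delta\le g\le1$ and $g\rho=\tau\delta$.

\begin{lemma}\label{structure}
\textup{(a)} The space $\mathcal Z$ has dimension $l$. If $\epsilon>0$, it is the leading eigenspace of \eqref{gep}, and $\lambda_i=\nu_i/\epsilon$ for $i\le c$. If $\epsilon=0$, it is the limit of these eigenspaces as $\epsilon\downarrow0$, and $QK\mathcal Z=0$.

\textup{(b)} We have $\|U\|\le1$, $\|W\|\le1/\rho$ and $1\le\beta^2\le(\kappa^2+\epsilon)/(\nu_l+\epsilon)$. If $\epsilon=0$, then $\beta=1$.
\end{lemma}
\begin{proof}
By \eqref{defs}, $X=Y+QX$ and $Q(K^2+\epsilon Q)X=0$. Therefore
\begin{equation}\label{ids}
QKZ=-\epsilon QX,\qquad Y^TKZ=M,\qquad (S+\epsilon I)Z=\epsilon KY .
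\end{equation}
The second identity shows that the first $l$ columns of $Z$ are independent. For $\epsilon>0$ the third gives $(S+\epsilon I)^{-1}D=\epsilon^{-1}Z\,(Y^TK)$. Since $(Y^TK)Z=M$, the nonzero eigenvalues of this matrix are the nonzero $\nu_i/\epsilon$, and the corresponding columns of $Z$ are eigenvectors. If $\kappa_0>0$, the matrices in \eqref{defs} are continuous at $\epsilon=0$ for fixed $Y$. This proves (a).

For (b), $M=Z^TZ+\epsilon X^TQX$ gives $\|U\|\le1$, and $\beta=1$ when $\epsilon=0$. Since $X^TX=I+X^TQX$, we have $\tau^2X^TX\preceq X^T(K^2+\epsilon I)X=M+\epsilon I$. Hence $\|W\|\le1/\rho$. Finally, \eqref{ids} gives
\begin{equation}\label{total}
Z^T(KHK+\epsilon I)Z=M^2+\epsilon M,
\end{equation}
so $(\kappa^2+\epsilon)J^TU^TUJ\succeq(\nu_l+\epsilon)I$.
\end{proof}

For $\epsilon>0$ we thus have $\delta=(\lambda_l-\lambda_{l+1})/\sqrt{\lambda_l(1+\lambda_l)}$. For $\epsilon=0$ and $l=c-1$ we have $\delta=1$, and $\mathcal Z$ is the eigenspace $\ker S$ of the infinite eigenvalue, taken orthogonally to the common null vector $K^{-1}\one$. This is the subspace used in null-space discriminant analysis~\cite{Chen}.

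\section{KMvDA with Randomized Kernels}

\subsection{Random Fourier features}

A random Fourier feature for bandwidth $\sigma$ is the function $x\mapsto\sqrt2\cos(\bm w^Tx+\varphi)$, where $\bm w\sim N(0,\sigma^{-2}I)$ and $\varphi$ is independent and uniform on $[0,2\pi]$. We draw $m$ independent features for each view. Let $F_{ij}$ be the vector of values of the $i$-th feature on view $j$. The estimator of~\cite{LGL} is
\[
\hat K=\frac1m\sum_{i=1}^m\Xi_i,\qquad \Xi_i=\diag(F_{i1}F_{i1}^T,\dots,F_{iv}F_{iv}^T),\qquad E=\hat K-K .
\]
Our upper bounds use only that the $\Xi_i$ are i.i.d.\ with
\begin{equation}\label{model}
0\preceq\Xi_i\preceq2NI,\qquad \E\,\Xi_i=K,\qquad \tr K=n .
\end{equation}
They therefore cover the RFF of every normalized shift-invariant kernel.

\begin{lemma}\label{conc}
Let $t\ge1$, and let $B\in\mathbb R^{n\times p}$ be fixed. Each of the following holds with probability at least $1-e^{-t}$:
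\begin{align}
\|EB\|&\lesssim\sqrt{\frac{N\|B^TKB\|(p+t)}m}+\frac{N\|B\|t}m,\label{thin}\\
\|E\|&\lesssim\xi:=\sqrt{\frac{N\kappa(\Lambda+t)}m}+\frac{N(\Lambda+t)}m .\label{full}
\end{align}
\end{lemma}
\begin{proof}
By \eqref{model}, $\|\Xi_i-K\|\le2N$ and $\E(\Xi_i-K)^2\preceq2NK$.

We use the following form of Bousquet's inequality~\cite{Bousquet}. Consider a countable class of centered functions bounded by $b_*$ with variances at most $\sigma_*^2$. The supremum $\Gamma$ of their averages over $m$ i.i.d.\ samples satisfies $\Gamma\le2\E\Gamma+\sigma_*\sqrt{2t/m}+4b_*t/(3m)$ with probability at least $1-e^{-t}$. Apply this to $\Xi\mapsto x^T(\Xi-K)By$, with $x,y$ in countable dense sets of unit vectors. Then $\Gamma=\|EB\|$, and we may take $b_*=2N\|B\|$ and $\sigma_*^2=2N\|B^TKB\|$. Also $(\E\Gamma)^2\le\E\|EB\|_F^2\le2N\tr(B^TKB)/m$. This proves \eqref{thin}.

The intrinsic-dimension Bernstein inequality (\cite{Minsker}, \cite[Theorem 7.7.1]{Tropp}) concerns independent centered symmetric matrices $A_i$ with $\|A_i\|\le b_*$ and $\sum\E A_i^2\preceq V$. It gives
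\[
\Pr\Big\{\Big\|\sum A_i\Big\|\ge x\Big\}\le\frac{8\tr V}{\|V\|}\exp\Big(\frac{-x^2/2}{\|V\|+b_*x/3}\Big)\qquad\text{for }x\ge\|V\|^{1/2}+b_*/3 .
\]
Taking $V=2NK/m$ and $b_*=2N/m$ proves \eqref{full}.
\end{proof}

\subsection{Analysis of randomized KMvDA}

Define $\hat G,\hat X,\hat Z,\hat M$ by \eqref{defs} with $\hat K$ in place of $K$ and the same $Y$. Put $\hat U=\hat Z\Omega$ with the same $\Omega$. Let $\hat{\mathcal Z}$ be the resulting discriminant subspace, and let $\Theta$ denote its angles with $\mathcal Z$. If $\hat{\mathcal Z}$ is not defined, we set $\|\sin\Theta\|=1$.

The main point is that $E$ matters only through its action on three fixed matrices with fewer than $c$ columns. Let $B_0$ be an orthonormal basis of $\mathcal R(Z)$, and let $B_1=WJ(J^TU^TUJ)^{-1/2}$. Set
\[
a=\frac{2\|EB_0\|}\tau,\qquad b=\|EW\|,\qquad b_1=\|EB_1\|\le\beta b,\qquad \zeta=2b+(a+b)^2,
\]
\[
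\Delta=\Omega(\hat M-M)\Omega,\qquad \Delta_0=U^TEW+W^TEU .
\]
Let $\hat\Pi$ be the spectral projector of $\hat M$ for $\hat\nu_{l+1},\dots,\hat\nu_{c-1}$. It is zero if $l=c-1$.

\begin{lemma}\label{det}
Let $\hat K$ be symmetric with $\hat K^2+\epsilon I\succeq\tau^2I/4$, and suppose $\zeta<g/2$. Then:
\begin{enumerate}
\item[(a)] $\|(\hat U-U)y\|\le\|EWy\|+2\|EUy\|/\tau\le(a+b)\|y\|$ for all $y$.
\item[(b)] $\|\Delta-\Delta_0\|\le(a+b)^2$, $\|\Delta\|\le\zeta$, and $|\hat\nu_i-\nu_i|\le\zeta\max\{\nu_i,\nu_l\}$.
\item[(c)] $\|\Omega^{-1}\hat\Pi\Omega J\|\le8\|\Delta J\|/g$.
\item[(d)] $\|\sin\Theta\|\le a+b_1+16\beta\zeta/g$. If $l=1$, the factor $\beta\zeta$ can be replaced by $3b_1+\zeta$. If $l=c-1$, it can be replaced by $0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The hypothesis gives $\|\hat G^{1/2}\|\le2/\tau$, and the definition of $\hat G$ gives $\|\hat K\hat G^{1/2}\|\le1$. The columns of $X-Y$ lie in $\mathcal R(Q)$, so $\hat X=X-\hat G(\hat K^2+\epsilon Q)X$. Since $Q(K^2+\epsilon Q)X=0$, this becomes
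\[
\hat X\Omega=W-\hat GR,\qquad R=(\hat K^2-K^2)W=\hat KEW+EU .
\]
Consequently $\hat U-U=(I-\hat K\hat G\hat K)EW-\hat K\hat GEU$. As $0\preceq\hat K\hat G\hat K\preceq I$, part (a) follows. The vector $\hat G^{1/2}Ry$ obeys the same bounds.

(b) Substituting the expression for $\hat X$ into $\hat M$ gives
\begin{equation}\label{Delta}
\Delta=W^T(\hat K^2-K^2)W-R^T\hat GR=\Delta_0+W^TE^2W-R^T\hat GR .
\end{equation}
The matrices $W^TE^2W$ and $R^T\hat GR$ are positive semi-definite with norms at most $(a+b)^2$, and $\|\Delta_0\|\le2b$. This proves the first two claims. The third follows from
\begin{equation}\label{sandwich}
M-\zeta\Omega^{-2}\preceq\hat M\preceq M+\zeta\Omega^{-2}
\end{equation}
and the monotonicity of eigenvalues. In particular $\hat\nu_{l+1}<(1-g/2)\nu_l<\hat\nu_l$, so $\hat{\mathcal Z}$ is defined.

(c) We use a weighted Sylvester equation, as in relative perturbation theory~\cite{RCLi,GTV}. Assume $l<c-1$. Write $\hat\Pi=\hat V\hat V^T$ with $\hat V$ orthonormal. Let $\hat M_2=\hat V^T\hat M\hat V$, $M_1=J^TMJ$ and $\Phi=\hat V^T\Omega J$. Then
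\[
\hat M_2\Phi-\Phi M_1=\hat V^T\Omega^{-1}\Delta J .
\]
Since $\|\Phi M_1\|\ge\nu_l\|\Phi\|$ and $\|\hat M_2\|\le(1-g/2)\nu_l$, we get
\[
\|\Phi\|\le\frac{2\|\Omega^{-1}\hat V\|\,\|\Delta J\|}{g\nu_l}.
\]
By \eqref{sandwich}, $\Omega^{-2}\preceq M+\nu_lI\preceq\hat M+\nu_lI+\zeta\Omega^{-2}$. Hence $\|\Omega^{-1}\hat V\|^2\le2\nu_l/(1-\zeta)\le4\nu_l$. Part (c) follows because $\Omega^{-1}\hat\Pi\Omega J=\Omega^{-1}\hat V\Phi$.

(d) Let $y\in\mathcal R(J)$ satisfy $\|Uy\|=1$. Then $\|y\|\le\beta$ and $\|EWy\|\le b_1$. Put
\begin{equation}\label{zhat}
h=\Omega^{-1}\hat\Pi\Omega y,\qquad \hat z=\hat U(y-h)=\hat Z(I-\hat\Pi)\Omega y\in\hat{\mathcal Z}.
\end{equation}
We have $\|\hat U\|\le1+a+b\le2$. Parts (a) and (c) now give
\[
\|\hat z-Uy\|\le a+b_1+2\|h\|\le a+b_1+16\beta\|\Delta J\|/g .
\]
This proves the general claim. If $l=c-1$, then $h=0$. If $l=1$, then $\beta\|\Delta J\|=\|\Delta y\|$, and \eqref{Delta} bounds this by $b_1+b+bb_1+(a+b)(a+b_1)\le3b_1+\zeta$.
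\end{proof}

In the next two theorems, $0<\eta\le1/2$ and $t=\log(2/\eta)$.

\subsubsection{A general perturbation bound}

\begin{thm}\label{general}
Let $\epsilon\ge0$, $0<\tau^2\le\epsilon+\kappa_0^2$ and $\nu_l>\nu_{l+1}$. For every symmetric $\hat K$,
\[
\|\sin\Theta\|\le\frac{51\,\beta\,\|\hat K-K\|}{\tau\delta}.
\]
With RFF, $\|\sin\Theta\|\lesssim\beta\xi/(\tau\delta)$ with probability at least $1-\eta$. In particular, if $\epsilon=0$ and the points within each view are distinct, then with probability at least $1-\eta$,
\[
\|\sin\Theta\|\lesssim\frac{\xi}{\kappa_0\,\delta},\qquad\text{where }\delta=1\text{ for }l=c-1 .
\]
\end{thm}
\begin{proof}
Let $x=\|E\|/(\tau\delta)$. Since $\beta\ge1$, we may assume $x\le1/10$. The smallest singular value of $(\hat K,\sqrt\epsilon I)$ is then at least $\tau-\|E\|\ge\tau/2$. Moreover $a\le2gx$ and $b\le\|E\|/\rho=gx$, so $\zeta\le3gx<g/2$. Lemma~\ref{det}(d) gives $\|\sin\Theta\|\le2x+\beta x+48\beta x$. The other claims follow from \eqref{full} and Lemma~\ref{structure}(b).
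\end{proof}

\subsubsection{Perturbation of the regularized problem}

For $\epsilon>0$ we take $\tau=\sqrt\epsilon$ from now on, and write
\[
\chi=\sqrt{1+\kappa^2/\epsilon}\ \ge\beta .
\]
The matrix $W$ may have norm $1/\rho$. However, $W^TKW=W^TU$ also has norm at most $1/\rho$, whereas the generic estimate is $\kappa/\rho^2$. Through \eqref{thin}, this improves on the use of $\|E\|$.

\begin{thm}\label{reg}
Let $\epsilon>0$ and $\lambda_l>\lambda_{l+1}$. For every $m\ge1$, with probability at least $1-\eta$,
\begin{equation}\label{mainbound}
\|\sin\Theta\|\lesssim\frac1\delta\sqrt{\frac{NA}{m\sqrt\epsilon}},\qquad A=\chi^2\min\{c+t,\ \chi(\Lambda+t)\}.
\end{equation}
If $l=1$ or $l=c-1$, the same holds with $A=\chi\,(\min\{c,l+\Lambda\}+t)$.
\end{thm}
\begin{proof}
Let $x=\delta^{-1}\sqrt{NA/(m\tau)}$. We may assume that $x$ is below a small absolute constant. The condition $\hat K^2+\epsilon I\succeq\tau^2I/4$ is automatic. Put $x_p=\delta^{-1}\sqrt{N(p+t)/(m\tau)}$. Since $g^2\rho\ge\delta^2\tau$, we have $\sqrt{N(p+t)/(m\rho)}\le gx_p$.

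By Lemma~\ref{structure}, $\|W\|$ and $\|W^TKW\|$ are at most $1/\rho$. The matrix $KB_1$ has orthonormal columns, so $\|B_1\|$ and $\|B_1^TKB_1\|$ are at most $\chi/\rho$. Also $\|B_0^TKB_0\|\le\kappa\le\chi\tau$ and $a+b\le3\|E\|/\rho=3g\|E\|/(\tau\delta)$. Apply Lemma~\ref{conc} four times, with $t+\log4$ in place of $t$. With probability at least $1-\eta$,
\begin{equation}\label{four}
\begin{aligned}
b&\lesssim g(x_c+x_c^2),&\qquad a&\lesssim g(\sqrt\chi\,x_c+x_c^2),\\
b_1&\lesssim g(\sqrt\chi\,x_l+\chi x_l^2),& a+b&\lesssim g(\sqrt\chi\,x_\Lambda+x_\Lambda^2).
\end{aligned}
\end{equation}

If $A=\chi^2(c+t)$, then $x=\chi x_c$. Thus $b\lesssim gx/\chi$ and $a\lesssim gx/\sqrt\chi$. If $A=\chi^3(\Lambda+t)$, then $a+b\lesssim gx/\chi$. In both cases $\zeta\lesssim gx/\chi$, so $\zeta<g/2$. Lemma~\ref{det}(d) gives
\[
\|\sin\Theta\|\le a+\chi b+16\chi\zeta/g\lesssim x .
\]

For the last value of $A$, we have $x\ge\sqrt\chi\,x_l$ and $x\ge\sqrt\chi\min\{x_c,x_\Lambda\}$. By \eqref{four}, each of $a,b,b_1,\zeta$ is $O(gx)$. The two special cases of Lemma~\ref{det}(d) finish the proof.
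\end{proof}

\subsubsection{Comparison to earlier bounds}

The bound stated in~\cite[Theorem 3]{LGL} is of order at least $\xi\kappa\chi^2/(\epsilon(\lambda_l-\hat\lambda_{l+1}))$. Theorem~\ref{general} and Lemma~\ref{structure} give
\[
\|\sin\Theta\|\lesssim\frac{\xi\chi\sqrt{\lambda_l}}{\sqrt\epsilon\,(\lambda_l-\lambda_{l+1})}\le\frac{\xi\kappa\chi}{\epsilon\,(\lambda_l-\lambda_{l+1})}.
\]
By Lemma~\ref{det}(b), the two gaps agree within a factor of two whenever Theorem~\ref{general} is nontrivial. So we always gain a factor of order $\chi$. If $\lambda_l\asymp1$ and $\epsilon\le\kappa^2$, we gain $\chi^2$, and Theorem~\ref{reg} raises the gain to at least $\chi^{5/2}/\sqrt c$.

Spectral approximation bounds for RFF~\cite{Avron} and sketching bounds for discriminant analysis~\cite{CYD} also weight the error by the kernel matrix, and \eqref{thin} is in the same spirit. Those results concern linear systems in $K+\lambda I$, while \eqref{gep} is quadratic in $K$. The theorems of~\cite{GTV} measure the rotation for positive definite pairs in a matrix-dependent inner product. Here the angle is Euclidean, and Section 5 shows that the resulting factor $\beta$ cannot be avoided. Recent subspace bounds for supervised dimension reduction~\cite{KB,YX} concern the sampling of the data under a fixed feature map.

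\section{Lower Bounds}

In this section $v\ge1$ is fixed, the kernel is Gaussian with $\sigma=1$, and $\hat K$ is the estimator of Section 4.1.

\begin{thm}\label{lower}
Let $1\le c_*\le\kappa_*\le N_*$, $\chi_*\ge1$ and $0<\delta_*\le1$, and put $d_*=\min\{c_*,\chi_*\}$. Suppose that $2\le l\le d_*+1$, or that $l=1$ and $c_*\ge\chi_*$. Let
\[
m\ge C\,\frac{N_*\chi_*^3d_*}{\kappa_*\delta_*^2},
\]
where $C$ depends only on $v$. Then there are a balanced dataset and a ridge $\epsilon>0$ with
\[
N\asymp N_*,\quad \kappa\asymp\kappa_*,\quad c\asymp c_*,\quad \chi\asymp\kappa/\sqrt\epsilon\asymp\chi_*,\quad \delta\asymp\delta_*,\quad \lambda_l\asymp1,
\]
such that, with probability bounded below by a positive constant,
\[
\|\sin\Theta\|\gtrsim\frac1\delta\sqrt{\frac{NA_*}{m\sqrt\epsilon}},\qquad
A_*=\begin{cases}\chi^2\min\{c,\chi\},& l\ge2,\\ \chi,& l=1.\end{cases}
\]
\end{thm}

For $l\ge2$, the condition on $m$ only says that the claimed error is below a small constant. At fixed confidence, Theorems~\ref{reg} and~\ref{lower} match up to constants if $c\lesssim\chi$ or $\kappa\asymp n$. Otherwise they differ by at most $\sqrt{1+\Lambda}$.

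The idea is to build two discriminant vectors that are almost parallel. A small change in one of them then turns their span by a much larger angle.

\subsection{Datasets}

\textbf{A base dataset.}\ \ For small $s>0$, take twelve points on the real line in three classes,
\[
(0,0,0,1),\qquad (s,s,1,1),\qquad (s,1,1,1).
\]
Let $\mathsf K_s$ be their kernel matrix and let $u_0=\one/\sqrt{12}$. The \emph{uncentered} problem is \eqref{gep} with $P+u_0u_0^T$ in place of $P$. Section 3.2 applies to it without change, with $M$ of size three.

\begin{lemma}\label{base}
There is a ridge $\epsilon_s\asymp s^2$ for which the following holds as $s\to0$.

\textup{(a)} The problem with kernel $\mathsf K_s$ has two positive eigenvalues $\lambda_\pm\asymp1$, and $\lambda_+>5\lambda_-$. Let $u_\pm,w_\pm$ be the corresponding columns of $U,W$ for $l=2$. With suitable signs, both $u_\pm$ converge to nonzero multiples of $u_0$. Moreover $w_\pm^T\mathsf K_sw_\pm\lesssim1/s$, and there is a unit vector $y_+u_++y_-u_-$ with $|y_\pm|\asymp1/s$.

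\textup{(b)} For each $\lambda_*\in[\frac34\lambda_-,\lambda_+]$ there is $\varrho\asymp s$ such that the uncentered problem with kernel $\varrho\mathsf K_s$ has simple leading eigenvalue $\lambda_*$. The leading columns $u_*,w_*$ of its matrices $U,W$ are such that $u_*$ and $\varrho w_*$ converge to nonzero multiples of $u_0$. With kernel $2\varrho\mathsf K_s$, the leading eigenvalue is $4\lambda_*+o(1)$ and the others are below $\lambda_*$. All of this is uniform in $\lambda_*$.
\end{lemma}
\begin{proof}
(a) Let $k_1=e^{-1/2}$. Define $p$ to have entries $(1,1,-1)/\sqrt{12}$ at the positions $(0,s,1)$, and $q$ to have entries $(1,-1,0)/\sqrt6$. The vectors $u_0,p,q$ are orthonormal, and $\mathsf K_s$ vanishes on their orthogonal complement. Direct calculation gives
\[
\mathsf K_0u_0=6(1+k_1)u_0,\qquad \mathsf K_0p=6(1-k_1)p,\qquad \mathsf K_sq=\tfrac{3k_1}{\sqrt2}\,s\,(p-u_0)+O(s^2),
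\]
\[
p^TPp=\tfrac16,\qquad p^TPq=\tfrac{\sqrt2}6,\qquad q^TPq=\tfrac7{12}.
\]
Hence $\mathsf K_sH$ has rank two, with singular values $\sigma_1\to6(1-k_1)$ and $\sigma_2\asymp s$. Up to signs, its right singular vectors tend to $p,q$, and its left singular vectors $p',u'$ tend to $p,u_0$.

Take $\epsilon_s=\sigma_2^2$. Then $\sigma_i/\sqrt{\sigma_i^2+\epsilon_s}$ tends to $1$ for $i=1$ and equals $1/\sqrt2$ for $i=2$. Write \eqref{gep} as $Dz=\mu(\mathsf K_sH\mathsf K_s+\epsilon_sI)z$ with $\mu=\lambda/(1+\lambda)$. After whitening in the basis $(p',u')$, the two positive values of $\mu$ are the eigenvalues of a symmetric matrix tending to
\[
\begin{pmatrix}1/6&\pm1/6\\ \pm1/6&7/24\end{pmatrix}.
\]
The limit has eigenvalues $(11\pm\sqrt{73})/48$, which proves the claims about $\lambda_\pm$. It is not diagonal, so the entries of the orthonormal eigenvectors $o_\pm$ have nonzero limits. The normalization \eqref{total} gives
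\[
u_\pm=\sqrt{1+\lambda_\pm}\,\Big(\frac{\sigma_2\,o_{\pm,1}}{\sqrt{\sigma_1^2+\sigma_2^2}}\,p'+\frac{o_{\pm,2}}{\sqrt2}\,u'\Big).
\]
This proves the convergence of $u_\pm$. Solving for $p'$ gives the required unit vector. Lemma~\ref{structure}(b) gives $w_\pm^T\mathsf K_sw_\pm\le\|w_\pm\|\lesssim1/s$.

(b) Passing to kernel $\mathsf K_s$ and ridge $\epsilon'=\epsilon_s/\varrho^2$ preserves the eigenvalues $\lambda_i$ and the matrix $U$, and multiplies $W$ by $\varrho$. At $s=0$, the vector $u_0$ is an eigenvector of $\mathsf K_0$, and $Qu_0=0$. So $M$ splits into the entry $36(1+k_1)^2$ and a block of norm at most $36(1-k_1)^2$. The ratio of the latter to the former is $\tanh^2(1/4)<1/16$. The leading eigenvalue of the pair is $36(1+k_1)^2/\epsilon'$, and the leading columns of $U,W$ are $u_0$ and $u_0/(6+6k_1)$. All these quantities are jointly continuous in $(s,\epsilon')$, uniformly for $\epsilon'$ in a compact subset of $(0,\infty)$. The intermediate value theorem therefore gives a suitable $\epsilon'\asymp1$. Doubling $\varrho$ divides $\epsilon'$ by four, which gives the last claim.
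\end{proof}

\noindent\textbf{A product dataset.}\ \ Let $s=s_1/\chi_*$ and $g=g_1\delta_*$, with small constants $s_1$ and $g_1\le1/4$. We choose $s_1$ first, then $g_1$, and then $C$. Until $g_1$ is chosen, the implied constants do not depend on it. Set
\[
d_1=\max\{1,l-1\},\quad d_2=1+\lceil d_*/d_1\rceil,\quad d=d_1d_2\in[d_*,3d_*],
\]
\[
L=\lceil N_*/\kappa_*\rceil,\qquad r=\lceil c_*/d\rceil\,\lceil\kappa_*/c_*\rceil .
\]

For $0<\theta\le1/8$, choose points $x'_j$, indexed by $j=(j_1,j_2)\in[d_1]\times[d_2]$, whose kernel matrix $K'$ has the following off-diagonal entries: $1-\theta$ when the first indices agree, and $1-\theta-\theta/d_2$ otherwise. Such points are obtained as $x'_j=\gamma e_j+\gamma'e'_{j_1}$, with all $e_j,e'_{j_1}$ orthonormal and suitable $\gamma,\gamma'>0$.

The vector $f_0=\one/\sqrt d$ is an eigenvector of $K'$ with eigenvalue $\alpha\in[d/2,d]$. The other eigenvalues are $2\theta$, with multiplicity $d_1-1$, and $\theta$, with multiplicity $d-d_1$. The last eigenspace consists of the vectors that sum to zero for each fixed $j_1$.

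Let $\lambda_*=(1-g)\lambda_-$ if $l\ge2$, and $\lambda_*=(1-g)\lambda_+$ if $l=1$. Take $\varrho$ from Lemma~\ref{base}(b) and choose $\theta$ with $\theta/\alpha=\varrho$. This is possible by continuity, since $\varrho d\lesssim s_1$. Thus $\theta\asymp sd$.

Every view consists of $r$ copies of each point
\[
(x_i,\ x'_j,\ R_0j_3),\qquad i\in[12],\quad j\in[d_1]\times[d_2],\quad j_3\in[L],
\]
where the $x_i$ are the base points. The label is the pair formed by $j$ and the base class of $i$. There are $3d$ classes for now, and $N=12dLr$. We take $\epsilon=(r\alpha)^2\epsilon_s$.

It suffices to work in the limit $R_0\to\infty$. Indeed, $\hat K$ depends on $R_0$ only through the angles $R_0\bm w_3\bmod2\pi$, where $\bm w_3$ is the last coordinate of a frequency. Their joint law tends to the uniform law in total variation. The kernel matrix tends to
\[
K=I_v\otimes\mathsf K_s\otimes K'\otimes I_L\otimes\one_r\one_r^T,
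\]
and $\mathcal Z$ and $\delta$ are continuous in $K$ when the gap is positive. For fixed $m$, a lower bound in the limit therefore holds for large finite $R_0$, with the constants halved. The limit model satisfies \eqref{model}. In it,
\[
\kappa\asymp dr\asymp\kappa_*,\qquad N\asymp N_*,\qquad \chi\asymp1/s,\qquad N/\tau\asymp L/s .
\]

\noindent\textbf{Its spectrum.}\ \ The vectors that are constant over views, over $j_3$ and over copies form a subspace that contains $\mathcal R(P)$ and is invariant under $K,P,Q$. Identify it isometrically with $\mathbb R^{12}\otimes\mathbb R^d$, and split it along the eigenvectors of $K'$. After dividing the kernel by $r\alpha$, we obtain the base problem on $\mathbb R^{12}\otimes f_0$. On the other parts we obtain uncentered problems with kernel $2\varrho\mathsf K_s$ or $\varrho\mathsf K_s$.

For $l\ge2$, Lemma~\ref{base} shows that the leading eigenvalues are $\lambda_+$, then $l-2$ copies of $4\lambda_*+o(1)$, and then $\lambda_l=\lambda_-$. For $l=1$ we have $\lambda_l=\lambda_+$. In both cases the next $d-d_1$ eigenvalues equal $\lambda_*=(1-g)\lambda_l$. Let $\mathcal I$ be the set of their indices. Then $g$ agrees with its definition in Section 3.2, $\delta\asymp g$, and all diagonal entries of $\Omega$ are of order $1/\tau$. Writing $(f_j)_{j\in\mathcal I}$ for an orthonormal basis of the $\theta$-eigenspace, the relevant columns are
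\begin{equation}\label{cols}
U_l=u_\pm\otimes f_0,\quad W_l=\frac{w_\pm\otimes f_0}{r\alpha},\quad
U_j=\sqrt{1-g}\;u_*\otimes f_j,\quad W_j=\sqrt{1-g}\;\frac{w_*\otimes f_j}{r\alpha}.
\end{equation}
Here the sign is $+$ if $l=1$ and $-$ otherwise.

\subsection{Proof of Theorem~\ref{lower}}

Put $\omega=\sqrt{Nd/(m\tau)}$. By taking $C$ large, we can make $\chi\omega/g$ smaller than any given constant.

\medskip
\noindent\textbf{Variance of the linear term.}\ \ Let $\psi=\big((\Delta_0)_{jl}\big)_{j\in\mathcal I}$. We claim that $\E\|\psi\|^2\gtrsim\omega^2$.

A feature vector is $F=\sqrt2\operatorname{Re}(e^{\mathrm i\varphi}\phi)$, where $\phi$ has entries $e^{\mathrm i\bm w^Tx}$. For real vectors $z,z'$,
\[
(F^Tz)(F^Tz')=\operatorname{Re}\big(\phi^Tz\,\overline{\phi^Tz'}\big)+\operatorname{Re}\big(e^{2\mathrm i\varphi}\,\phi^Tz\,\phi^Tz'\big).
\]
Conditioning on $\bm w$ shows that a sum of such products has variance at least $\frac12\E|\sum\phi^Tz\,\phi^Tz'|^2$. In our dataset $\phi=\phi_1\otimes\phi_2\otimes\phi_3\otimes\one_r$, with independent factors. By \eqref{cols} and the independence of the views,
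\begin{equation}\label{factor}
m\,\E\|\psi\|^2\ge\frac{1-g}{2v\alpha^2}\,I_1I_2I_3,
\end{equation}
where
\begin{gather*}
I_1=\E\big|(\phi_1^Tu_*)(\phi_1^Tw_\pm)+(\phi_1^Tw_*)(\phi_1^Tu_\pm)\big|^2,\\
I_2=\E\Big[|\phi_2^Tf_0|^2\sum_{j\in\mathcal I}|\phi_2^Tf_j|^2\Big],\qquad
I_3=L^{-2}\,\E|\phi_3^T\one|^4 .
\end{gather*}

In $I_1$, the first product has $L^2$ norm $O(s^{-1/2})$, since $\E|\phi_1^Tw_\pm|^2=w_\pm^T\mathsf K_sw_\pm$. The second product, multiplied by $\varrho$, is a fixed nonzero multiple of $(\phi_1^Tu_0)^2$ plus a uniform $o(1)$. Also $\E|\phi_1^Tu_0|^4\ge(u_0^T\mathsf K_su_0)^2\ge1$. Hence $I_1\gtrsim s^{-2}$ when $s_1$ is small.

For $I_2$, let $\gamma_{jj'}=1-\cos\big(\bm w_2^T(x'_j-x'_{j'})\big)$, where $\bm w_2$ is the middle block of the frequency. Then $I_2=\E[(d-\Gamma_1)\Gamma_2]$ with
\[
\Gamma_1=\frac1d\sum_{j,j'}\gamma_{jj'},\qquad \Gamma_2=\frac1{d_2}\sum_{j_1=j'_1}\gamma_{jj'} .
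\]
We have $\E\Gamma_1\le\frac32d\theta$ and $\E\Gamma_2=(d-d_1)\theta\ge d\theta/2$. If $\E\gamma_{jj'}=\theta'$, the Gaussian characteristic function gives $\E\gamma_{jj'}^2=3\theta'^2-2\theta'^3+\theta'^4/2\le3\theta'^2$. By the Minkowski and Cauchy--Schwarz inequalities, $\E[\Gamma_1\Gamma_2]\le3\,\E\Gamma_1\,\E\Gamma_2$. Since $\theta\le1/8$, it follows that $I_2\gtrsim d^2\theta$.

Finally, $L^2I_3$ counts the solutions of $i_1+i_2=i_3+i_4$ in $[L]^4$. There are $(2L^3+L)/3$ of them, so $I_3\ge2L/3$. Now \eqref{factor} gives $m\,\E\|\psi\|^2\gtrsim\theta L/s^2\asymp dL/s\asymp Nd/\tau$, as claimed.

\medskip
\noindent\textbf{A good event.}\ \ By Lemma~\ref{base}(a), there is a fixed $y$ supported on $\{1,l\}$ with $\|Uy\|=1$ and $|y_l|\asymp\|y\|$. It satisfies $\|y\|\asymp\chi$ if $l\ge2$, and $\|y\|\asymp1$ if $l=1$.

We have $\|\psi\|\le2b$, and integrating the tail bound \eqref{thin} gives $\E b^4\lesssim\omega^4$. By the Paley--Zygmund inequality, $\|\psi\|\gtrsim\omega$ with probability at least a positive constant. Now apply \eqref{thin} to $W$, $B_0$ and $Uy$, with a large constant $t$. With probability at least a positive constant,
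\begin{equation}\label{event}
\|\psi\|\gtrsim\omega,\qquad b\lesssim\omega,\qquad a\lesssim\sqrt\chi\,\omega,\qquad
\|EUy\|/\tau\lesssim\sqrt{\chi/d}\;\omega\lesssim\|y\|\,\omega .
\end{equation}
The last step uses $d\asymp\chi$ when $l=1$. On this event $\zeta\lesssim\omega$, so Lemma~\ref{det} applies.

\medskip
\noindent\textbf{Rotation of the reduced problem.}\ \ Let $\Pi=I-JJ^T$. Since $\Omega$ has bounded condition number, Lemma~\ref{det}(c) gives $\|\hat\Pi-\Pi\|=\|\hat\Pi J\|\lesssim\omega/g$. Let $\Delta'=\hat M-M$, which has norm $O(\epsilon\omega)$. Because $\hat\Pi$ commutes with $\hat M$,
\[
M\hat\Pi-\hat\Pi M=\hat\Pi\Delta'-\Delta'\hat\Pi=\Pi\Delta'-\Delta'\Pi+O(\epsilon\omega^2/g)
\]
in operator norm. For $j\in\mathcal I$ we have $\nu_j-\nu_l=-g\nu_l$ and $\Delta'_{jl}=\nu_l\Delta_{jl}$. Reading off column $l$ and using Lemma~\ref{det}(b), we obtain
\[
\hat\Pi_{\mathcal Il}=-\psi/g+O(\chi\omega^2/g+\omega^2/g^2).
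\]
If $l\ge2$, then $\nu_1-\nu_j\gtrsim\epsilon$, and column $1$ gives $\|\hat\Pi_{\mathcal I1}\|\lesssim\omega$. The vector $h$ of \eqref{zhat} therefore satisfies
\begin{equation}\label{hlow}
\|h\|\lesssim\frac{\|y\|\omega}g,\qquad
\|h_{\mathcal I}\|\ge\frac{|y_l|\,\|\psi\|}g-\frac{\|y\|\omega}g\cdot O\Big(g+\frac{\chi\omega}g\Big).
\end{equation}

\noindent\textbf{Rotation of the eigenspace.}\ \ Let $T=KY_{\mathcal I}/\sqrt{\nu_l}$. Then $\|T\|\le12r\theta/\sqrt{\nu_l}\lesssim1$. By \eqref{ids}, $T^TUx=(1-g)x_{\mathcal I}$ for every $x$. In particular $T^T$ annihilates $\mathcal Z$.

Take $\hat z\in\hat{\mathcal Z}$ from \eqref{zhat}. Lemma~\ref{det}(a) and \eqref{event} give
\[
\|\hat z-U(y-h)\|\lesssim\|y\|\,(\omega+\sqrt\chi\,\omega^2/g).
\]
Hence $\|\hat z\|\le2$, and by \eqref{hlow},
\[
\|T^T\hat z\|\ge\frac{3|y_l|\,\|\psi\|}{4g}-\frac{\|y\|\omega}g\cdot O\Big(g+\frac{\chi\omega}g\Big).
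\]
Choose $g_1$ small and then $C$ large. We conclude that
\[
\|\sin\Theta\|\ge\frac{\|T^T\hat z\|}{\|T\|\,\|\hat z\|}\gtrsim\frac{\|y\|}g\sqrt{\frac{Nd}{m\tau}} .
\]

It remains to adjust the number of classes. Split every class into $\lceil c_*/d\rceil$ classes by dividing the $r$ copies of each point equally among them. Copies have identical kernel values and identical features, so $D,S,\hat D,\hat S$ do not change. Now $c\asymp c_*$ and $d\asymp\min\{c,\chi\}$, and the last display is the claimed bound. \qed

\subsection{The unregularized problem}

\begin{thm}\label{lower0}
Let $1\le\kappa_*\le N_*$ and $m\ge CN_*\kappa_*\log(2N_*/\kappa_*)$. There is a balanced two-class dataset with $N\asymp N_*$, $\kappa\asymp\kappa_*$ and $\kappa_0\asymp1$ such that, for $\epsilon=0$ and $l=1$,
\[
\|\sin\Theta\|\gtrsim\sqrt{N\kappa/m}
\]
with probability bounded below by a positive constant.
\end{thm}
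\begin{proof}
Use the product construction with a base of two points whose kernel value is $1/2$. Take $d_1=r=1$, $d=1+\lceil\kappa_*\rceil$, $\theta=1/8$ and $L=\lceil N_*/\kappa_*\rceil$. Let the label be the base point. As before, we may pass to the limit $R_0\to\infty$. There $\kappa_0=1/16$, $\kappa\asymp d$ and $N=2dL$.

With $p=(1,-1)^T/\sqrt2$, the class contrast $z=p\otimes f_0$ is an eigenvector of $K$, so it spans $\mathcal Z$. Let $B$ have columns $p\otimes f_j$, where the $f_j$ form an orthonormal basis of $f_0^\perp$. These columns lie in $\mathcal R(Q)$, and $KB=B/16$. By Lemma~\ref{structure}(a), $B^T\hat K$ annihilates $\hat{\mathcal Z}$. Therefore
\[
\|\sin\Theta\|\ge\frac{\|B^T\hat Kz\|}{\|B^T\hat K\|}\ge\frac{\|B^TEz\|}{1+\|E\|}.
\]
The argument for \eqref{factor} gives $m\,\E\|B^TEz\|^2\gtrsim\E|\phi_1^Tp|^4\,I_2I_3\gtrsim d^2L\asymp N\kappa$. By \eqref{thin}, $\E\|Ez\|^4\lesssim(N\kappa/m)^2$. The Paley--Zygmund inequality thus bounds the numerator from below with constant probability. For large $C$, \eqref{full} shows that $\|E\|>1$ has at most half that probability.
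\end{proof}

This matches Theorem~\ref{general} up to $\sqrt{1+\Lambda}$ when $\kappa_0\asymp1$.

\section{Concluding Remarks}

We have bounded the eigenspace error of randomized KMvDA without a definiteness assumption, and have found its worst-case order under regularization. For a fixed number of classes, the error can be as large as $\kappa\,\epsilon^{-3/4}\delta^{-1}\sqrt{N/m}$ and no larger, when $\epsilon\le\kappa^2$. It is smaller by a factor $\sqrt\chi$ if one keeps either a single direction or all $c-1$ directions.

Some questions remain. We do not know whether the logarithm $\Lambda$ is needed, or whether the dependence on $\kappa_0$ in Theorem~\ref{general} is optimal for the Gaussian kernel. Theorem~\ref{lower} covers $\lambda_l\asymp1$ and $c\lesssim\kappa$, and it concerns the estimator and the angle used in~\cite{LGL}. Data-dependent features, or a weaker goal such as classification accuracy, may need fewer features.

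\end{document}
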